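# Bayesian Networks within Probabilistic Horn Abduction: A Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper gives a short proof of Poole's theorem that probabilistic Horn abduction represents every finite discrete Bayesian network. The minimal explanations of a goal are listed outright. There is one for each way of extending the goal to the ancestors of its variables, and its weight is the probability of that extension. Poole's results on composite beliefs and on posterior probabilities, which he proved separately, both follow at once.

## 1 Introduction

Poole [1991] translates a Bayesian network into Horn clauses and weighted hypotheses. His representation theorem has two parts. The minimal explanations of values for all the terminal variables match the complete assignments having those values (his Lemma 3.2 and Theorem 3.3). The probability of any partial assignment is the total weight of its minimal explanations, so posteriors are ratios of such totals (his Lemma 3.4 and Theorem 3.5).

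We prove both parts, for the same translation and the same notion of explanation. The proof is simpler in three ways:

- One lemma replaces two separate arguments.

- There is no recursion on goals. We write down a family of explanations, and check that every explanation contains a member and that no member contains another.

- No probability space over the hypotheses is built, and no theorem about completions, or about explanations being exclusive and covering, is needed. The probabilistic work is one application of the chain rule and one finite sum.

The ingredients are standard, and section 4 credits them. None of Poole's lemmas is assumed.

## 2 Probabilistic Horn Abduction

The definitions and the translation are those of [Poole, 1991].

### 2.1 Explanations

Let $F$ be a set of universally quantified Horn clauses. Those with head *false*, an atom true in no interpretation, are *constraints*, and the others are *rules*. Let $H$ be a set of ground atoms, the *hypotheses*. We identify a finite set of atoms with its conjunction.

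**Definition 2.1** A set $D\subseteq H$ is an **explanation** of a ground conjunction $G$ if $F\cup D$ is consistent and entails $G$. We write $expl(G)$ for the set of explanations of $G$ that are **minimal** under inclusion.

### 2.2 Probabilities

Each hypothesis $h$ has a prior $w(h)\in[0,1]$. We use the letter $w$ to keep these numbers apart from the network's distribution $P$. Put

$$w(D)=\prod_{h\in D}w(h),\qquad\qquad \mathcal M(G)=\sum_{D\in expl(G)}w(D).$$

A minimal explanation $D$ of an observation $obs$ has prior $w(D)$ and, when $\mathcal M(obs)>0$, posterior $w(D)/\mathcal M(obs)$.

## 3 Representing Bayesian networks

Fix a Bayesian network [Pearl, 1988] with finitely many variables, each having finitely many values. The *value atom* $a(v)$ says that variable $a$ has value $v$. An *assignment* is a set $x$ of value atoms with at most one for each variable, and $x_a$ is the value it gives to $a$.

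Let $p_a(v\mid u)$ be the table entry for $a$ having value $v$ when its parents have values $u$. With denominators cleared, the independence condition that defines a Bayesian network reads

$$P(z\wedge a(v))=P(z)\,p_a(v\mid u). \tag{1}$$

Here $z$ is any assignment that gives the parents of $a$ the values $u$ and mentions neither $a$ nor its descendants. Zero probabilities are allowed.

For each variable $a$, with parents $b_1,\dots,b_m$, the translation introduces a new predicate $c_a$ and puts into $F$ the rule

$$a(V)\leftarrow b_1(V_1)\wedge\dots\wedge b_m(V_m)\wedge c_a(V,V_1,\dots,V_m) \tag{2}$$

and, for distinct values $v,v'$ of $a$, the constraint

$$\mathit{false}\leftarrow a(v)\wedge a(v'). \tag{3}$$

The hypotheses are the atoms $c_a(v,u)$, one for each table entry, with priors $p_a(v\mid u)$. If $a$ is a *root* (it has no parents), rule (2) is omitted and $c_a(v)$ is just another name for $a(v)$.

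An assignment $x$ that gives values to $a$ and its parents selects one hypothesis from the table of $a$:

$$h_a(x)=c_a(x_a,x_{b_1},\dots,x_{b_m}).$$

**Lemma 3.1** *Let $G$ be any conjunction of value atoms. Let $A$ consist of the variables of $G$ and all their ancestors, and let $X$ be the set of assignments to exactly the variables in $A$ that contain $G$. Then*

$$x\ \longmapsto\ E_x=\{h_a(x):a\in A\}$$

*is a bijection from $X$ onto $expl(G)$, and $w(E_x)=P(x)$. Consequently $\mathcal M(G)=P(G)$.*

Appendix A gives the proof in full. The conjunction $G$ may be empty. It may also give one variable two values, in which case $X$ is empty.

**Example 3.2** In Poole's alarm network, *fire* is a root with probability $0.01$ and is the only parent of *smoke*. Smoke has probability $0.9$ with a fire and $0.01$ without one. For $G=smoke(yes)$ we have $A=\{fire,smoke\}$, so there are two minimal explanations:

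| $x$ | $E_x$ | $w(E_x)$ |
|---|---|---|
| $fire(yes),\ smoke(yes)$ | $fire(yes),\ c_{smoke}(yes,yes)$ | $0.0090$ |
| $fire(no),\ smoke(yes)$ | $fire(no),\ c_{smoke}(yes,no)$ | $0.0099$ |

Their total weight, $0.0189$, is the probability of smoke. The other four variables of the network play no part.

### 3.1 Composite Beliefs

A *composite belief* is an assignment to all the variables. A variable is *terminal* if it has no children.

**Theorem 3.3** *Let $obs$ be an assignment that gives a value to every terminal variable. The composite beliefs containing $obs$ are in bijection with the minimal explanations of $obs$. The bijection preserves priors and, if $P(obs)>0$, posteriors.*

**Proof:** In a finite acyclic graph, every node is terminal or an ancestor of a terminal node. So in lemma 3.1 with $G=obs$, the set $X$ consists of the composite beliefs containing $obs$. The lemma gives the bijection, the equality of priors, and

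$$\frac{w(E_x)}{\mathcal M(obs)}=\frac{P(x)}{P(obs)}=P(x\mid obs).\qquad\Box$$

The word "explanations" in Poole's Theorem 3.3 means minimal ones, as in the lemma from which he derives it.

### 3.2 Posterior Probabilities

**Theorem 3.4** *For any assignment $obs$ with $P(obs)>0$ and any value $v$ of any variable $a$,*

$$P(a=v\mid obs)=\frac{\mathcal M(obs\wedge a(v))}{\mathcal M(obs)}.$$

**Proof:** By lemma 3.1, the numerator is $P(obs\wedge a(v))$ and the denominator is $P(obs)$. $\Box$

## 4 Comparison with Other Proofs

The nearest argument is the outline of Lemma 3.2 in [Poole, 1991]. The map $x\mapsto E_x$ for complete assignments comes from there. Before that, Shimony and Charniak [1990, Theorem 1] traced a model of a weighted Boolean network from the evidence back to the roots, finding one table entry for each variable. Step 2 of our proof is a Horn clause version of that idea. Restricting attention to ancestors is also familiar, from barren node removal [Shachter, 1986] and from partial explanations in belief networks [Shimony, 1991]. The contribution here is to combine these ideas so that one short argument handles every goal.

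For general goals, Poole [1991] starts a second proof. It uses a lexicographic induction on the greatest depth in the goal and the number of variables at that depth. The inductive step is a chain of eleven equalities. One of them needs the minimal explanations of $a(v)\wedge R$ to decompose uniquely according to the values of the parents of $a$, which the outline does not prove. Our proof needs neither this induction nor the decomposition. It also drops the argument in his first proof that deletes unused hypotheses from a minimal explanation.

The journal version [Poole, 1993] goes through a possible-worlds semantics. (This account of its proof is from memory.) Once $\mathcal M$ is known to agree with a probability measure, it is enough to compare joint distributions. That last step is brief, but it rests on a general theorem that summing over minimal explanations computes the measure. The general theorem covers many more programs than (2), and lemma 3.1 shows that it can be bypassed for Bayesian networks.

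In that semantics one declares $c_a(v,u)$ and $c_a(v',u)$ incompatible for $v\ne v'$, in place of (3). Our proof covers this variant too. The model in step 1 satisfies the new constraints, as it has at most one hypothesis per table. In step 2 the set $y$ is still an assignment: in a parents-first order, the first variable to receive two values would need two incompatible hypotheses.

Other encodings have correctness proofs of their own. Sato and Kameya [2001, section 5.5] use a program for the full joint distribution, and Darwiche [2002] uses a propositional theory whose models match the complete assignments. Acclavio and Maieli [2026] use multi-headed clauses of linear logic, so that a derivation consumes each table once. These results concern different translations, and do not identify the minimal explanations of a partial assignment under (2) and (3).

## 5 Conclusion

In Poole's translation, a minimal explanation is an assignment to the variables of the goal and their ancestors, written as a list of table entries. The rules force each of these variables to have a value, and the constraints prevent it from having two. The representation theorem is then the chain rule, summed over these assignments.

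## A Proof of the Lemma

We use the least model of a set of Horn clauses [van Emden and Kowalski, 1976], in the following form. *If $F\cup D$ is consistent, the ground atoms it entails are exactly those obtained from $D$ by forward chaining with the rules.* Indeed, the atoms so obtained are entailed, so they violate no constraint. They therefore form a model of $F\cup D$, in which every other ground atom is false.

**Proof of lemma 3.1:**

*Step 1. For $x\in X$, the set $E_x$ explains $G$, and $w(E_x)=P(x)$.*

Order the network with parents before children, and take the variables of $A$ in this order. When we reach $a$, the atoms of $x$ for its parents have been derived from $F\cup E_x$, so the hypothesis $h_a(x)$ yields $a(x_a)$. By (1), conjoining $a(x_a)$ to the earlier atoms of $x$ multiplies their probability by $w(h_a(x))$. At the end we have derived $x$, which contains $G$, and shown that $P(x)=w(E_x)$.

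For consistency, make exactly the atoms of $x\cup E_x$ true. The constraints hold because $x$ is an assignment. If an instance of (2) has a true body, its hypothesis is some $h_a(x)$, so its head is the true atom $a(x_a)$. This is therefore a model of $F\cup E_x$.

*Step 2. Every explanation $D$ of $G$ contains some $E_x$ with $x\in X$.*

Let $y$ be the set of value atoms entailed by $F\cup D$. It contains $G$, and by (3) and consistency it is an assignment. Consider how forward chaining obtains an atom $a(y_a)$ of $y$. If $a$ is a root, the atom is in $D$. Otherwise it comes from an instance of (2) whose parent atoms are in $y$ and whose hypothesis is in $D$. In both cases $y$ gives values to all the parents of $a$, and $h_a(y)\in D$.

Hence $y$ gives values to all of $A$. Its restriction $x$ to $A$ lies in $X$ and satisfies $E_x\subseteq D$.

*Step 3. The $E_x$ are exactly the minimal explanations, each listed once.*

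For each $a\in A$, the set $E_x$ has just one hypothesis from the table of $a$, and its first argument is $x_a$. So $E_{x'}\subseteq E_x$ forces $x'=x$. In particular, the map is injective.

By steps 1 and 2, a minimal explanation contains an explanation $E_x$, and so equals it. Conversely, if $D\subseteq E_x$ is an explanation, step 2 gives $E_{x'}\subseteq D\subseteq E_x$ for some $x'\in X$. Then $x'=x$ and $D=E_x$, so $E_x$ is minimal.

Finally, the assignments in $X$ partition the event $G$, and therefore

$$\mathcal M(G)=\sum_{x\in X}w(E_x)=\sum_{x\in X}P(x)=P(G).\qquad\Box$$

## References

[Acclavio and Maieli, 2026] M. Acclavio and R. Maieli. Probabilistic linear logic programming with an application to Bayesian network computations (extended version). arXiv:2601.13270, 2026.

[Darwiche, 2002] A. Darwiche. A logical approach to factoring belief networks. In *Proc. Eighth International Conference on Principles of Knowledge Representation and Reasoning*, 2002.

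[Pearl, 1988] J. Pearl. *Probabilistic Reasoning in Intelligent Systems: Networks of Plausible Inference*. Morgan Kaufmann, 1988.

[Poole, 1991] D. Poole. Representing Bayesian networks within probabilistic Horn abduction. In *Proc. Seventh Conference on Uncertainty in Artificial Intelligence*, 1991. arXiv:1303.5738.

[Poole, 1993] D. Poole. Probabilistic Horn abduction and Bayesian networks. *Artificial Intelligence*, 64(1):81–129, 1993.

[Sato and Kameya, 2001] T. Sato and Y. Kameya. Parameter learning of logic programs for symbolic-statistical modeling. *Journal of Artificial Intelligence Research*, 15:391–454, 2001. arXiv:1106.1797.

[Shachter, 1986] R. D. Shachter. Evaluating influence diagrams. *Operations Research*, 34(6):871–882, 1986.

[Shimony, 1991] S. E. Shimony. Algorithms for irrelevance-based partial MAPs. In *Proc. Seventh Conference on Uncertainty in Artificial Intelligence*, 1991. arXiv:1303.5751.

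[Shimony and Charniak, 1990] S. E. Shimony and E. Charniak. A new algorithm for finding MAP assignments to belief networks. In *Proc. Sixth Conference on Uncertainty in Artificial Intelligence*, pages 98–103, 1990. arXiv:1304.1093.

[van Emden and Kowalski, 1976] M. H. van Emden and R. A. Kowalski. The semantics of predicate logic as a programming language. *Journal of the ACM*, 23(4):733–742, 1976.
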